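\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\bd}{{\rm bd\,}}
\newcommand{\inte}{{\rm int\,}}
\newcommand{\Lagr}{{\rm L}}
\newcommand{\CII}{{\rm C}^{1,1}}
\newcommand{\D}{{\rm D}}
\newcommand{\nullv}{{\bf 0}}
\newcommand{\ball}[2]{{\rm B}({#1};{#2})}
\newcommand{\NCone}[2]{{\rm N}({#1};{#2})}
\newcommand{\pair}[2]{\langle {#1},{#2}\rangle}

\title{\bf A Short Dual Proof of the Localization Theorem \\ in Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

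\maketitle

\begin{abstract}
A theorem of A. Uderzo states that a vector optimization problem with
$\CII$ data, once restricted to a small ball around a regular feasible
point, has a solution that also maximizes a Lagrangian over the whole
ball. Its known proof goes through Polyak's convexity principle. Here
the theorem is proved in full generality without that principle and
without the Lyusternik-Graves theorem. The multiplier is found first,
by minimizing the dual function, and the solution is then the maximizer
of the corresponding Lagrangian. Only the mean value theorem and basic
linear functional analysis are needed. The argument also shows that the
multiplier of the objective can be prescribed at will, a fact which is
applied to exchange economies.
\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020):}
Primary: 90C29; Secondary: 49N15, 90C46, 90C48, 91B15.

\medskip

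\noindent{\bf Key words:} local programming; modulus of convexity;
dual function; vector optimization; $\epsilon$-localization;
Pareto optimality.


\section{Introduction}

B.T. Polyak discovered that smooth nonconvex programs behave like convex
ones when their variable is confined to a small ball around a regular
point (see \cite{Poly01a,Poly01b}). He derived this from his convexity
principle, by which a $\CII$ mapping between Hilbert spaces has a convex
image on such a ball. A. Uderzo carried the principle over to Banach spaces
whose modulus of convexity grows quadratically \cite{Uder13a}. From it he
obtained a localization theorem for vector optimization
\cite[Theorem 3.1]{Uder13b}: the localized problem has a solution, which
lies on the boundary of the ball and maximizes a Lagrangian over all of it.

That proof takes place in the image space and has several layers. The image
of the ball has to be convex, which rests on the Lyusternik-Graves theorem.
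It also has to be closed, a delicate matter in infinite dimensions, which
appears as a hypothesis in the later extensions \cite{Uder15,Uder17} of the
principle. An existence theorem for maximal elements of weakly compact sets
then gives a solution, and Eidelheit's theorem gives multipliers. Two more
openness arguments place the solution on the boundary and show that the
multiplier of the objective is not zero.

The present paper reverses the order of the construction. A nonzero
multiplier for the objective is fixed at the outset, the multiplier for the
constraint is a minimizer of the dual function, and the solution comes last.
The only nonlinear fact required concerns a single real function on a ball,
with no further constraint. No nonlinear equation is solved, and neither the
convexity nor the closedness of an image is used or proved.

The ingredients have precedents. The two midpoint estimates in Lemma
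\ref{lem:scalar} are those that underlie the convexity principle (see
\cite{Poly01a} and \cite[Lemmas 2.4 and 2.7]{Uder13a}). Uniqueness of extrema
on small balls goes back to \cite{Poly01a}, and a finite-dimensional version
with a growth estimate is due to B. Ricceri \cite{Ricc12}. It is classical
that a dual function is differentiable where the Lagrangian has a unique and
stable maximizer (see \cite{AspRoc69,Dans66}), and that a feasible maximizer
of a Lagrangian satisfying complementarity is optimal (see \cite{Ever63}).
Closest in spirit are Ricceri's minimax theorem based on uniqueness of extrema
\cite{Ricc17} and his saddle point theorem on small balls of a Hilbert space
\cite{Ricc21}. The contribution here is to combine these ideas into a direct
proof of the vector theorem in Banach spaces, which invokes none of those
results.

Section \ref{Sect:2} fixes the notation and proves the scalar lemma.
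Section \ref{Sect:3} contains the theorem and its proof. Section
\ref{Sect:4} records a consequence for welfare economics.


\section{Mathematical preliminaries}     \label{Sect:2}

All Banach spaces are real. The closed ball with centre $x$ and radius $r$
is written $\ball{x}{r}$, and $\inte S$, $\bd S$ are the interior and the
boundary of a set $S$. The normal cone to a convex set $C\subseteq\Y$ at
$\bar y\in C$ is
$$
   \NCone{\bar y}{C}=\{y^*\in\Y^*:\ \pair{y^*}{y-\bar y}\le 0,\
   \forall y\in C\}.
$$
A mapping $f$ is of class $\CII(\Omega)$, with $\Omega$ open, if its
Fr\'echet derivative $\D f$ exists and is Lipschitz continuous on $\Omega$.
In that case $\D f$ is bounded on each ball contained in $\Omega$, so $f$ is
Lipschitz continuous and bounded on that ball.

Three textbook facts will be used (see \cite{Megg98}). A surjective bounded
linear operator between Banach spaces maps the unit ball onto a neighbourhood
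of the origin (open mapping theorem). A point outside a nonempty closed convex
set is strongly separated from it by a continuous linear functional
(Hahn-Banach theorem). Bounded weak$^*$ closed subsets of a dual space are
weak$^*$ compact (Banach-Alaoglu theorem).

\begin{definition}
The {\em modulus of convexity} of a Banach space $\X$ is the function
$$
   \delta_\X(t)=\inf\left\{1-\left\|\frac{x+z}{2}\right\|:\
   \|x\|\le 1,\ \|z\|\le 1,\ \|x-z\|\ge t\right\},\qquad t\in[0,2].
$$
It satisfies the {\em quadratic growth condition} with constant $\kappa>0$ if
$\delta_\X(t)\ge\kappa t^2$ for all $t\in[0,2]$. Since $\kappa$ may be
decreased, it is always taken in $(0,1]$.
\end{definition}

The next lemma says that a function whose slope is large, compared with the
Lipschitz constant of its derivative times the radius, is maximized over a
ball in the same way as a nonzero linear functional.

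\begin{lemma}     \label{lem:scalar}
Let $\delta_\X$ satisfy the quadratic growth condition with constant $\kappa$.
Let $f\in\CII(\Omega)$ be real-valued, let $\ell$ be a Lipschitz constant of
$\D f$, and let $B=\ball{x_0}{\epsilon}\subseteq\Omega$, with $\epsilon>0$.
Suppose that, for some $a>0$,
$$
   \|\D f(x_0)\|>2a \qquad\hbox{and}\qquad \ell\epsilon\le\kappa a.
$$
Then there is $\bar x\in\bd B$ such that $f(\bar x)\ge f(x_0)+a\epsilon$ and
$$
   f(x)\le f(\bar x)-\frac{\kappa a}{\epsilon}\|x-\bar x\|^2,
   \quad\forall x\in B.
$$
\end{lemma}

\begin{proof}
Put $s=\sup_B f<+\infty$ and choose a unit vector $v$ with
$\pair{\D f(x_0)}{v}\ge 2a$. Then $\pair{\D f(x)}{v}\ge 2a-\ell\epsilon\ge a$
for all $x\in B$. From $x\in B$ one can move a distance $\epsilon-\|x-x_0\|$
in the direction $v$ without leaving $B$, so
\begin{equation}     \label{in:slope}
   s\ge f(x)+a(\epsilon-\|x-x_0\|),\quad\forall x\in B.
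\end{equation}
Let $m$ be the midpoint of two points $x,z\in B$. Then
$$
   \epsilon-\|m-x_0\|\ge\frac{\kappa}{\epsilon}\|x-z\|^2
   \qquad\hbox{and}\qquad
   f(m)\ge\frac{f(x)+f(z)}{2}-\frac{\ell}{4}\|x-z\|^2.
$$
The first estimate is the quadratic growth condition, applied to
$(x-x_0)/\epsilon$ and $(z-x_0)/\epsilon$. The second is the average of the
mean value inequalities $f(m\pm e)\le f(m)\pm\pair{\D f(m)}{e}+\ell\|e\|^2$,
with $e=(x-z)/2$. Insert both into \eqref{in:slope}, written at the point $m$.
Since $\ell\le\kappa a/\epsilon$, it follows that
\begin{equation}     \label{in:cauchy}
   \frac{\kappa a}{\epsilon}\|x-z\|^2\le (s-f(x))+(s-f(z)),
   \quad\forall x,z\in B.
\end{equation}
Hence a maximizing sequence is a Cauchy sequence, and its limit $\bar x\in B$
satisfies $f(\bar x)=s$. Now \eqref{in:slope} gives $\bar x\in\bd B$ for
$x=\bar x$, and $f(\bar x)\ge f(x_0)+a\epsilon$ for $x=x_0$. The last
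assertion is \eqref{in:cauchy} with $z=\bar x$.
\end{proof}


\section{The localization property via duality}     \label{Sect:3}

Let $\X$, $\Y$ and $\W\ne\{\nullv\}$ be Banach spaces, with $\W$ ordered by a
closed, convex, pointed cone $K$. Given $h:\X\longrightarrow\W$,
$g:\X\longrightarrow\Y$ and $C\subseteq\Y$, put $R=g^{-1}(C)$. For $x_0\in R$
and $\epsilon>0$, the {\em $\epsilon$-localization} of the problem of
maximizing $h$ over $R$ is
$$
   K\hbox{-}\!\!\max_{x\in\ball{x_0}{\epsilon}} h(x)
   \quad\hbox{subject to}\quad g(x)\in C.
   \leqno (\mathcal{VOP}_{x_0,\epsilon})
$$
A {\em global solution} to it is a point $\bar x\in R\cap\ball{x_0}{\epsilon}$
such that
$$
   h(R\cap\ball{x_0}{\epsilon})\cap(h(\bar x)+K)=\{h(\bar x)\}.
$$
The dual cone of $K$ and the Lagrangian are
$$
   K^\oplus=\{w^*\in\W^*:\ \pair{w^*}{w}\ge 0,\ \forall w\in K\},\qquad
   \Lagr(w^*,y^*;x)=\pair{w^*}{h(x)}+\pair{y^*}{g(x)}.
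$$
Being pointed, $K$ differs from $\W$. Separating a point from $K$ shows that
$K^\oplus$ has nonzero elements.

The following statement is Theorem 3.1 of \cite{Uder13b}, with its last
sentence added and with the reflexivity assumption on $\W$ and $\Y$ omitted.

\begin{theorem}     \label{thm:main}
Let $\Omega\subseteq\X$ be open, let $C\subseteq\Y$ be nonempty, closed and
convex, and let $x_0\in\Omega\cap R$. Assume that:

\noindent $(i)$ $\delta_\X$ satisfies the quadratic growth condition;

\noindent $(ii)$ $h,\,g\in\CII(\Omega)$ and $\D(h,g)(x_0)$ maps $\X$ onto
$\W\times\Y$.

\noindent Then there is $\epsilon_0>0$ with the following property. For each
$\epsilon\in(0,\epsilon_0]$ one can find $x_\epsilon\in\bd\ball{x_0}{\epsilon}$
and $(w^*_\epsilon,y^*_\epsilon)\in\W^*\times\Y^*$ such that
\begin{gather}
   x_\epsilon\hbox{ is a global solution to }(\mathcal{VOP}_{x_0,\epsilon});
   \label{th:sol} \\
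   w^*_\epsilon\in K^\oplus\backslash\{\nullv^*\},\qquad
   -y^*_\epsilon\in\NCone{g(x_\epsilon)}{C};
   \label{th:mult} \\
   \Lagr(w^*_\epsilon,y^*_\epsilon;x_\epsilon)\ge
   \Lagr(w^*_\epsilon,y^*_\epsilon;x),\quad\forall x\in\ball{x_0}{\epsilon}.
   \label{th:max}
\end{gather}
Moreover, $w^*_\epsilon$ can be any prescribed element of
$K^\oplus\backslash\{\nullv^*\}$, and \eqref{th:max} is strict for
$x\ne x_\epsilon$.
\end{theorem}

\begin{proof}
Give $\W\times\Y$ the maximum norm, whose dual norm is $\|w^*\|+\|y^*\|$.
By the open mapping theorem, the image of the unit ball under $\D(h,g)(x_0)$
contains $\ball{\nullv}{3\sigma}$ for some $\sigma>0$. Let $\ell>0$ be a
Lipschitz constant of $\D(h,g)$, take $r>0$ with
$\ball{x_0}{r}\subseteq\Omega$, and set
$$
   \epsilon_0=\min\{r,\ \kappa\sigma/\ell\}.
$$
Fix $\epsilon\in(0,\epsilon_0]$ and any
$w^*_\epsilon\in K^\oplus\backslash\{\nullv^*\}$. The conclusions are invariant
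under positive scaling of the pair of multipliers, so one may assume
$\|w^*_\epsilon\|=1$. Write
$$
   B=\ball{x_0}{\epsilon},\qquad \varphi(x)=\pair{w^*_\epsilon}{h(x)},\qquad
   f_q(x)=\varphi(x)+\pair{q}{g(x)}\quad (q\in\Y^*).
$$
The derivative $\D f_q$ has Lipschitz constant $\ell(1+\|q\|)$, and
\begin{equation}     \label{in:reg}
   \|\D f_q(x_0)\|\ge 3\sigma(1+\|q\|).
\end{equation}
Thus Lemma \ref{lem:scalar} applies to every $f_q$ on the same ball $B$, with
$a=\sigma(1+\|q\|)$.

\medskip

\noindent{\em Step 1: choice of $y^*_\epsilon$ and $x_\epsilon$.}
Consider the dual function $d:\Y^*\longrightarrow\R\cup\{+\infty\}$,
$$
   d(q)=\sup\{f_q(x)-\pair{q}{y}:\ x\in B,\ y\in C\}.
$$
It is finite at $\nullv^*$. As a supremum of weak$^*$ continuous functions, it
is weak$^*$ lower semicontinuous. Taking $y=g(x_0)\in C$, one gets from the
lemma
$$
   d(q)\ge\varphi(x_0)+\sigma\epsilon(1+\|q\|).
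$$
So the sublevel sets of $d$ are weak$^*$ compact, and $d$ has a minimizer
$y^*_\epsilon$. The lemma, applied to $f_{y^*_\epsilon}$, gives
$x_\epsilon\in\bd B$ such that, with $\gamma=\kappa\sigma/\epsilon$,
\begin{equation}     \label{in:growth}
   f_{y^*_\epsilon}(x)-f_{y^*_\epsilon}(x_\epsilon)\le
   -\gamma\|x-x_\epsilon\|^2,\quad\forall x\in B.
\end{equation}
This proves \eqref{th:max} in its strict form.

\medskip

\noindent{\em Step 2: feasibility of $x_\epsilon$ and the normal cone
condition.} Let $M$ be a Lipschitz constant of $g$ on $B$, and put
$\beta=M^2/(4\gamma)$. Adding $\pair{q-y^*_\epsilon}{g(x)-g(x_\epsilon)}$ to
both sides of \eqref{in:growth} yields, for all $q\in\Y^*$ and $x\in B$,
$$
   f_q(x)-f_q(x_\epsilon)\le
   M\|q-y^*_\epsilon\|\,\|x-x_\epsilon\|-\gamma\|x-x_\epsilon\|^2
   \le\beta\|q-y^*_\epsilon\|^2.
$$
In terms of the sublinear function
$\psi(q)=\sup_{y\in C}\pair{q}{g(x_\epsilon)-y}\in\R\cup\{+\infty\}$, one
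therefore has
\begin{equation}     \label{in:psi}
   \psi(y^*_\epsilon)\le d(y^*_\epsilon)-\varphi(x_\epsilon)
   \le d(q)-\varphi(x_\epsilon)
   \le\psi(q)+\beta\|q-y^*_\epsilon\|^2,\quad\forall q\in\Y^*,
\end{equation}
where the first inequality comes from taking $x=x_\epsilon$ in the definition
of $d$. In particular $\psi(y^*_\epsilon)$ is finite. For $t\in(0,1)$ and
$p\in\Y^*$, use \eqref{in:psi} with $q=(1-t)y^*_\epsilon$ and with
$q=y^*_\epsilon+tp$. By sublinearity, this gives
$\psi(y^*_\epsilon)\le\beta t\|y^*_\epsilon\|^2$ and
$\psi(p)\ge-\beta t\|p\|^2$. Letting $t\to 0$, one obtains
$$
   \psi(y^*_\epsilon)\le 0\le\psi(p),\quad\forall p\in\Y^*.
$$
The right-hand inequality says that no functional strongly separates
$g(x_\epsilon)$ from $C$, so $g(x_\epsilon)\in C$. The left-hand one then says
that $-y^*_\epsilon\in\NCone{g(x_\epsilon)}{C}$. This proves \eqref{th:mult}.

\medskip

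\noindent{\em Step 3: optimality.} If $x\in R\cap B$ and $x\ne x_\epsilon$,
then \eqref{in:growth} and \eqref{th:mult} give
$$
   \pair{w^*_\epsilon}{h(x)-h(x_\epsilon)}
   <\pair{y^*_\epsilon}{g(x_\epsilon)-g(x)}\le 0.
$$
Since $w^*_\epsilon\in K^\oplus$, it follows that $h(x)\notin h(x_\epsilon)+K$.
This proves \eqref{th:sol}.
\end{proof}

\begin{remark}
(i) Omitting reflexivity does not widen the theorem, since $\W\times\Y$ is
isomorphic to a quotient of the reflexive space $\X$. The condition
$\W\ne\{\nullv\}$ is implicit in \cite{Uder13b}, as \eqref{th:mult} cannot
hold without it.

(ii) The radius $\epsilon_0$ is explicit and does not depend on $K$, $C$ or
$w^*_\epsilon$. The vector problem may have many solutions. By Step 3,
however, each choice of $w^*_\epsilon$ selects exactly one, the unique
maximizer of $\pair{w^*_\epsilon}{h(\cdot)}$ over $R\cap\ball{x_0}{\epsilon}$.

(iii) The proof also works in situations where the image of the ball is not
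convex. Surjectivity enters only through \eqref{in:reg}. That estimate is
needed only when $q$ is bounded below on $C$, because otherwise
$d(q)=+\infty$. For example, let $\X$ be the Euclidean plane, $x_0=\nullv$,
$K=\R_+$, $C=\R^2_+$ and
$$
   h(x)=x_1,\qquad g(x)=(x_2+x_1^2,\ x_2+2x_1^2).
$$
Then $\D f_q(x_0)=(1,q_1+q_2)$, so \eqref{in:reg} holds for all $q\in\R^2_+$
with a suitable $\sigma$, and the proof applies. Yet
$(h,g)(\ball{x_0}{\epsilon})$ is convex for no $\epsilon>0$, since the linear
map $(w,y_1,y_2)\mapsto(w,y_2-y_1)$ sends it onto an arc of a parabola.
\end{remark}


\section{A consequence for welfare economics}     \label{Sect:4}

In the exchange economy of \cite[Section 4]{Uder13b}, prescribing
$w^*_\epsilon$ amounts to choosing the welfare weights. Each consumer
$i=1,\dots,n$ has a consumption set $\Omega_i\subseteq\X$ and a utility
$u_i\in\CII(\inte\Omega_i)$. The space $\X^n$ carries the norm
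$(\sum_i\|x_i\|^2)^{1/2}$, whose modulus of convexity is assumed to satisfy
the quadratic growth condition. Given an aggregate endowment $\omega\in\X$
and a closed convex cone $\Theta\subseteq\X$, put
$$
   u({\bf x})=(u_1(x_1),\dots,u_n(x_n)),\qquad
   c({\bf x})=\sum_{i=1}^n x_i-\omega.
$$
An allocation ${\bf x}\in\prod_i\Omega_i$ is {\em feasible} if
$c({\bf x})\in\Theta$. A feasible allocation is {\em regular} if it lies in
$\prod_i\inte\Omega_i$ and $\D(u,c)({\bf x})$ is onto.

\begin{corollary}
Let ${\bf x}_0$ be a regular feasible allocation. There is $\epsilon_0>0$
such that, for all $\epsilon\in(0,\epsilon_0]$ and $\mu_1,\dots,\mu_n>0$, the
function $\sum_i\mu_iu_i(x_i)$ has a unique maximizer ${\bf x}_\epsilon$ among
the feasible allocations in $\ball{{\bf x}_0}{\epsilon}$. It is Pareto optimal
among them and lies on $\bd\ball{{\bf x}_0}{\epsilon}$. Furthermore, there is
$p\in\NCone{c({\bf x}_\epsilon)}{\Theta}$, with
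$\pair{p}{c({\bf x}_\epsilon)}=0$, such that each $x_{\epsilon,i}$ is the
unique maximizer of $u_i$ over the local budget set
$$
   \{z\in\X:\ \|z-x_{0,i}\|\le\|x_{\epsilon,i}-x_{0,i}\|,\
   \pair{p}{z}\le\pair{p}{x_{\epsilon,i}}\}.
$$
\end{corollary}

\begin{proof}
Extend $u$ arbitrarily to $\X^n$ and apply Theorem \ref{thm:main} with $h=u$,
$g=c$, $\Omega=\prod_i\inte\Omega_i$, $K=\R^n_+$, $C=\Theta$ and
$w^*_\epsilon=(\mu_1,\dots,\mu_n)$. Together with Step 3 of its proof, this
gives the assertions on ${\bf x}_\epsilon$. Put $p=-y^*_\epsilon$. Testing the
normal cone inequality at $\nullv$ and at $2c({\bf x}_\epsilon)$ gives
$\pair{p}{c({\bf x}_\epsilon)}=0$. Now let $z\ne x_{\epsilon,i}$ belong to the
$i$-th budget set. Replacing $x_{\epsilon,i}$ by $z$ keeps the allocation in
$\ball{{\bf x}_0}{\epsilon}$, so the strict form of \eqref{th:max} yields
$\mu_i(u_i(z)-u_i(x_{\epsilon,i}))<\pair{p}{z-x_{\epsilon,i}}\le 0$.
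\end{proof}

Whenever $p\ne\nullv^*$, the allocation ${\bf x}_\epsilon$ is thus an
equilibrium of the localized economy in the sense of \cite{Uder13b}. The
hypotheses above do not ensure that $p\ne\nullv^*$, as the case $\Theta=\X$
shows.


\end{document}
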